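# Sharp omnibus sensitivity analysis of longitudinal externally controlled trials by optimal stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** An externally controlled trial can be biased at enrolment and again at every visit, and a confounder that arises at one stage may reach the outcome only much later. We determine how such biases combine. Under monotone dropout and positivity, we limit the Kullback–Leibler imbalance arising at each stage between the trial population and the weighted completers. The unmeasured confounders are otherwise arbitrary. We prove that a law for the control outcomes is compatible with the data exactly when, at every stopping time, its expected log-likelihood ratio is at most the expected cumulative limit. The treated arm needs one further pointwise constraint per stage. For bounded endpoints and limits bounded away from zero, a backward recursion gives the sharp control-arm bound to any accuracy. Its solution is an exponential tilt whose parameter never decreases over time. The sharp treated-arm bound is an infimum of bounds of the same kind. We derive the efficient influence function for the value of the recursion. The resulting confidence limits are valid under a product-rate condition, without an $n^{-1/4}$ rate for the outcome model. For linear Gaussian outcomes, the control-arm bound has a closed form.

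## 1 Introduction

### 1.1 Why consider several unmeasured confounders

A comparison of a single-arm trial with external controls rests on several untestable assumptions. The controls must be exchangeable with the trial patients, and intercurrent events must be ignorable in both groups. Gao, Zhang and Yang (2025) relax these assumptions together for an outcome measured once. They attach an unmeasured confounder and an exponential tilt to each assumption, calibrate each tilt separately, and vary the tilts jointly. They leave open the longitudinal case, where the tilts multiply, and they single out the choice of sensitivity parameters for further work.

One question underlies both problems. If we know only how strong the confounding at each stage can be, which treatment effects are possible? A grid of tilts does not answer this. It may miss the worst confounders, and it may include combinations that confounders of the stated strengths cannot produce.

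### 1.2 Timing considerations with intercurrent events

The difficulty is that confounders can act with a delay. An imbalance in unmeasured prognosis at enrolment may leave the early visits unchanged and move only the last. Bounding the distortion of each measured visit separately is therefore invalid. Pooling all stages into one bound is valid but wasteful, because it lets a late confounder alter an early outcome. Section 6 shows that either shortcut can be wrong by an arbitrarily large factor.

### 1.3 Sharp bounds and doubly valid omnibus sensitivity analysis

We measure the strength of confounding at each stage by a conditional Kullback–Leibler (KL) divergence. Our main result, Theorem 1, eliminates the confounders: it describes the identified set exactly by an optimal stopping inequality in the measured variables. It holds for any number of stages, general outcome spaces and history-dependent strengths.

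For bounded endpoints and strengths bounded away from zero, Theorem 2 optimizes over this set. The solution is an exponential tilt, and its parameters are determined by the strengths. Theorems 3 and 4 give the efficient influence function (EIF) and an estimator for the value of the recursion. This value approximates the sharp bound to any accuracy in the control arm and is a valid bound in the treated arm. The estimator's squared outcome-model error has a known sign, so it can only make the analysis more conservative.

Section 2 reviews related work, and Section 3 sets up the primary analysis. Section 4 contains the main results. Sections 5 and 6 treat calibration and an example, and Section 7 concludes. The Appendix gives the proofs and extends Theorem 1 to Rényi divergences.

## 2 Related Works

Tilting models were developed by Robins, Rotnitzky and Scharfstein (2000), Franks, D'Amour and Feller (2020) and Nabi et al. (2024). Scharfstein et al. (2018) tilt the next outcome at each visit of a longitudinal trial. These methods fix the form of the selection function. Joint analyses of several assumptions include Smith, Mathur and VanderWeele (2021) and Duarte (2026).

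A second literature bounds the strength of confounding and optimizes over its form. Jin, Ren and Zhou (2022) do this with $f$-divergences at a single stage. They, and Dorn, Guo and Kallus (2025), use duality to keep estimated bounds valid when a nuisance model is wrong, and we use the same idea. For several stages, Tan (2025) obtains sharp bounds by limiting the odds ratio between each treatment decision and the potential outcomes. Shen, Bacak and Kennedy (2026) treat incremental effects under a related model. These models are not nested with ours. Memoryless confounders lead to robust Bellman equations (Bruns-Smith and Zhou, 2023), whose KL form is due to Iyengar (2005) and Nilim and El Ghaoui (2005). That form corresponds to our model with no unmeasured variables.

Several of our tools have precedents elsewhere. The necessity half of Theorem 1 is the supermartingale argument used for privacy filters by Feldman and Zrnic (2021). The closest result we know to its converse is that of Sannikov and Zhong (2024). They characterize the joint laws of a stopped belief and its stopping time when information arrives at a bounded rate. Here an entire process must be reproduced on a prescribed schedule. Monotone multipliers appear in consumption problems with borrowing constraints (He and Pagès, 1993). The blocks in Corollary 1 are those of directional water-filling (Ozel et al., 2011).

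## 3 Longitudinal trial data with external controls: primary analysis

Let $S=1$ denote a trial patient, who is treated, and $S=0$ an external control. Let $X$ be the baseline covariates. Follow-up has $K$ stages, where $K$ may depend on the arm. The indicators $1=R_0\ge R_1\ge\dots\ge R_K$ record freedom from intercurrent events, and the measurement $Y_k$ is seen when $R_k=1$. All variables take values in standard Borel spaces. A stage may have no measurement or no dropout, so enrolment can count as a stage.

Write $H_k(s)=\{X,Y_1(s),\dots,Y_k(s)\}$ for the potential history under treatment $s$. For an endpoint $g$, the treatment policy estimand is
$$\tau=\psi_1-\psi_0,\qquad \psi_s=\mathbb E[g\{H_K(s)\}\mid S=1].$$
We fix an arm $s$ and usually suppress it. Table 1 lists the assumptions and notation.

**Table 1.** (A) Standing assumptions and (B) notation.

| (A) Assumption | Details |
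|---|---|
| 1. Consistency | $Y_k=Y_k(S)$ when $R_k=1$ |
| 2. Positivity | $\pi_S$, $1-\pi_S$ and all $\pi_k$ are bounded away from zero |

| (B) Symbol | Details |
|---|---|
| $p$, $\pi_S(X)$ | $\Pr(S=1)$ and $\Pr(S=1\mid X)$ |
| $q(X)$ | $1$ if $s=1$, and $\pi_S/(1-\pi_S)$ if $s=0$ |
| $\pi_k$, $\Pi_k$ | $\Pr(R_k=1\mid H_{k-1},R_{k-1}=1,S=s)$ and $\prod_{j\le k}\pi_j$ |
| $w_k$ | the weight $1(S=s)R_k\,q(X)/\Pi_k$ |
| $Q_k$ | the law of $Y_k$ given $H_{k-1}$, $R_k=1$, $S=s$ |
| $Q$ | the law that draws $X$ given $S=1$ and then applies $Q_1,\dots,Q_K$ |
| $P$ | the target law of $H_K(s)$ given $S=1$ |

Iterated conditioning gives, for bounded $f$,
$$\mathbb E\{w_kf(H_k)\}=p\,\mathbb E_Qf(H_k).\tag{1}$$
Thus $Q$ is the law of the weighted completers. The primary analysis assumes $P=Q$ and reports $\mathbb E_Qg$.

## 4 Sensitivity analysis under sequential imbalance models

### 4.1 Assumptions and a causal interpretation

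Insert unmeasured variables into the time order:
$$X,\ U_1,\ Y_1,\ U_2,\ Y_2,\ \dots,\ U_K,\ Y_K.$$
Any variable may affect every later one. Put $L_k=\{H_k(s),U_1,\dots,U_k\}$. Let $\widetilde P$ be the law of $L_K$ given $S=1$, and let $\widetilde Q(\cdot)=p^{-1}\mathbb E\{w_K1(L_K\in\cdot)\}$ be its law among weighted completers. Write $\widetilde P_k$ and $\widetilde Q_k$ for the corresponding laws of $(U_k,Y_k)$ given $L_{k-1}$.

**Model 1 (Sequential imbalance).** For specified bounded functions $\epsilon_k(H_k)\ge0$, there are $U_1,\dots,U_K$ such that $\widetilde P\ll\widetilde Q$ and, $\widetilde P$-almost surely,
$$\mathrm{KL}(\widetilde P_k\,\|\,\widetilde Q_k)\le\mathbb E_{\widetilde P}(\epsilon_k\mid L_{k-1}),\qquad k=1,\dots,K.\tag{2}$$

We call $\epsilon_k$ the *strength* of stage $k$. Each arm has its own strengths and confounders. The model does not restrict the observed data, and zero strengths give the primary analysis.

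**Remark 1 (One confounder for each stage).** Suppose that:

- (i) $Y_k(s)$ given $(L_{k-1},U_k)$ has the same law in $\{S=1\}$ as in $\{S=s,R_k=1\}$;
- (ii) $\Pr(R_k=1\mid L_{k-1},R_{k-1}=1,S=s)=\pi_k$, so earlier confounders do not by themselves predict the current event.

By (ii), the retention probabilities cancel against the weights. Hence $\widetilde Q_k$ is the law of $(U_k,Y_k)$ given $L_{k-1}$, $R_k=1$, $S=s$. By (i), the left side of (2) is then the imbalance in $U_k$ alone. Model 1 does not require (i) or (ii). It also allows a confounder that drives dropout at many visits, provided the strengths cover the imbalance that results.

### 4.2 Identification and sharp bounds

For a law $P\ll Q$, let $N_k$ be its density with respect to $Q$ on $\sigma(H_k)$. Put $\mathcal E_k=\epsilon_1+\dots+\epsilon_k$. Define $\mathcal P=\mathcal P(Q)$ as the set of such laws with $N_0=1$ and
$$\mathbb E_P\log N_\nu\le\mathbb E_P\,\mathcal E_\nu\quad\text{for every stopping time }\nu\in\{0,\dots,K\}\text{ of }(H_k).\tag{3}$$

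**Theorem 1 (Identification).** Under Assumptions 1 and 2 and Model 1 in each arm, the identified set for the pair of target laws $(P^0,P^1)$ is
$$\mathcal P(Q^0)\times\{P\in\mathcal P(Q^1):N_k\ge\Pi_k\ \ Q^1\text{-a.s. for all }k\}.$$
Every element is generated by real-valued confounders for which $Y_k$ given $(L_{k-1},U_k)$ has the same law under $\widetilde P$ and $\widetilde Q$.

Condition (3) says that imbalance can be stored in the unmeasured variables and released later, along whichever histories do the most harm. It cannot be released before it arises. The substance of the theorem is that storage loses nothing. The constraint $N_k\ge\Pi_k$ records that the treated patients still under observation belong to the target population.

**Remark 2 (Scope of sharpness).** In the control arm, our construction also satisfies (i) and (ii). In the treated arm, it can be made to do so when $\inf N_K\ge\pi_k\sup N_K$ for all $k$. For narrower classes, such as mutually independent confounders, the bounds below are valid but we do not claim sharpness.

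We now compute $\Psi(g)=\sup_{P\in\mathcal P}\mathbb E_Pg$. Lower bounds follow by replacing $g$ with $-g$.

**Assumption 3.** The endpoint $g$ is bounded, and $0<\underline\epsilon\le\epsilon_k\le\bar\epsilon$.

Fix $t>0$, which will cap the tilt parameters at $1/t$. For $\theta\ge t$, set $V_K(\theta)=g$ and recursively
$$F_k(\theta)=\theta\log\mathbb E_Q\big[e^{V_k(\theta)/\theta+\epsilon_k}\mid H_{k-1}\big],\qquad V_{k-1}(\theta)=\min_{t\le\theta'\le\theta}F_k(\theta').\tag{4}$$
Lemma 1 in the Appendix shows that $F_k$ has a unique minimizer $\theta_k^*(H_{k-1})$ on $[t,\infty)$. Define
$$\theta_k=\min_{j\le k}\theta_j^*,\qquad v_{k-1}=F_k(\theta_k),\qquad v_K=g,\qquad \Psi_t(g)=\mathbb E_Qv_0.$$
By convexity, $v_k=V_k(\theta_k)$ for $k\ge1$. Therefore
$$N_0^*=1,\qquad N_k^*=N_{k-1}^*\exp\{(v_k-v_{k-1})/\theta_k+\epsilon_k\}\tag{5}$$
are the densities of a probability law $P^*$.

**Theorem 2 (Sharp bounds).** Suppose that Assumptions 1–3 and Model 1 hold.

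(a) The law $P^*$ belongs to $\mathcal P$, and
$$\mathbb E_{P^*}g\le\Psi(g)\le\Psi_t(g)\le\mathbb E_{P^*}g+tK\bar\epsilon.$$
If $\theta_K>t$ almost surely, then $\mathbb E_{P^*}g=\Psi(g)=\Psi_t(g)$.

(b) The sharp upper bound on $\psi_0$ is $\bar\psi_0=\Psi(g)$. The sharp upper bound on $\psi_1$ is
$$\bar\psi_1=\inf_{\mu}\Big\{\Psi\Big(g+\sum_k\mu_k\Big)-\mathbb E\Big(\sum_kR_k\mu_k\,\Big|\,S=1\Big)\Big\},\tag{6}$$
where the infimum is over bounded functions $\mu_k(H_k)\ge0$. It equals $\Psi_t(g)$ if $\theta_K>t$ and $N_k^*\ge\Pi_k$ almost surely for all $k$.

(c) The identified set for $\tau$ is $[\underline\psi_1-\bar\psi_0,\ \bar\psi_1-\underline\psi_0]$, where $\underline\psi_s$ is the sharp lower bound.

The law $P^*$ tilts each visit by the future value $v_k$. Its tilt parameter $1/\theta_k$ is the running maximum of the indices $1/\theta_j^*$. The scalar $\theta_k$ is all that the recursion must remember about the unmeasured past. The cap is inactive, for example, if the last-stage tilt at $\theta=t$ has divergence from $Q_K$ above $K\bar\epsilon$ at every history.

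### 4.3 Efficient influence function and estimation

Put $d_k=\theta_k(N_k^*-N_{k-1}^*)$.

**Theorem 3 (EIF).** Under Assumptions 2 and 3, the nonparametric EIF of $\Psi_t=\Psi_t(g)$ is
$$\phi=\frac1p\Big\{S(v_0-\Psi_t)+\sum_{k=1}^Kw_kd_k\Big\}.$$

Fit the kernels $\widehat Q_k$ and the propensities on a separate training sample. These fits do not involve the strengths, so one set of fits serves the whole analysis. Run (4) and (5) with $\widehat Q_k$. On $n$ further independent observations, with empirical mean $\mathbb P_n$, compute
$$\widehat\psi=\frac{\mathbb P_n(S\widehat v_0+\sum_k\widehat w_k\widehat d_k)}{\mathbb P_nS},\qquad
\widehat\sigma^2=\frac{\mathbb P_n\{S(\widehat v_0-\widehat\psi)+\sum_k\widehat w_k\widehat d_k\}^2}{(\mathbb P_nS)^2}.$$
Under cross-fitting, the next theorem applies to each fold.

Let $\widehat Q$ be $Q$ with its kernels replaced by their fits. Define the errors
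$$e_Q^2=\int\big(\sqrt{d\widehat Q}-\sqrt{dQ}\big)^2,\qquad e_w=\sum_k\|\widehat w_k-w_k\|_{L_2}.$$

**Theorem 4.** Suppose that Assumptions 2 and 3 hold and the $\widehat w_k$ are uniformly bounded. Then
$$\widehat\psi=\Psi_t+\mathbb P_n\phi^\dagger+\mathrm{Rem}_1+\mathrm{Rem}_2+O_P(n^{-1}),$$
where $\phi^\dagger$ is uniformly bounded and has mean zero given the training sample, and
$$0\le\mathrm{Rem}_1\le Ce_Q^2,\qquad|\mathrm{Rem}_2|\le Ce_Qe_w.$$

(a) If $e_Qe_w=o_P(n^{-1/2})$ and the conditional variance of $\phi^\dagger$ is bounded away from zero, then
$$\liminf_n\Pr\{\Psi(g)\le\widehat\psi+z_{1-\alpha}\widehat\sigma/\sqrt n\}\ge1-\alpha.$$

(b) If $e_Qe_w=o_P(n^{-1/2})$, $e_Q=o_P(n^{-1/4})$ and $e_w=o_P(1)$, then $\widehat\psi=\Psi_t+\mathbb P_n\phi+o_P(n^{-1/2})$. Thus $\widehat\psi$ is efficient for $\Psi_t$.

A consistent outcome model gives a consistent estimate of $\Psi_t$. Consistent propensities give an asymptotically conservative estimate, whatever the outcome model. Under Model 1, $\psi_s\le\Psi(g)$ in both arms, so (a) and a union bound give confidence limits for $\tau$. For comparison, the remainder bound in Theorem 4 of Gao et al. (2025) contains squared outcome-model errors with no control of their sign.

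## 5 Calibrating sensitivity parameters

In Remark 1, suppose that $U_k$ is conditionally normal with a common variance in the two populations. A standardized mean difference $\Delta$ then corresponds to $\epsilon_k=\Delta^2/2$. Strengths can therefore be compared with the imbalance in measured covariates. When visit times vary, they can be included in $Y_k$. Taking $\epsilon_k$ proportional to the time since the last visit leaves one follow-up parameter per arm.

Theorem 2 converts strengths into tilts. The conversion is explicit for linear Gaussian outcomes. Suppose that under $Q$
$$g=g_0(X)+\sum_k\sigma_k\xi_k,\tag{7}$$
where $g_0$ is integrable and $\xi_k$ is a function of $H_k$ that is standard normal given $H_{k-1}$. Let $\sigma_k\ge0$ and $\epsilon_k>0$ be constants, with $\sigma_K>0$. Terms with $\sigma_k=0$ are omitted.

For a set of stages $J$, put $\epsilon_J=\sum_{k\in J}\epsilon_k$ and $\sigma_J^2=\sum_{k\in J}\sigma_k^2$. Take as the first *block* the longest initial segment $J$ that minimizes $\epsilon_J/\sigma_J^2$. Remove it and repeat.

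**Corollary 1.** Under (7),
$$\Psi(g)-\mathbb E_Qg=\sum_{\text{blocks }J}\sigma_J\sqrt{2\epsilon_J}.\tag{8}$$
The supremum is attained by tilting each stage $k\in J$ by $\exp(\gamma_J\sigma_k\xi_k)$, where $\gamma_J=\sqrt{2\epsilon_J}/\sigma_J$.

Formula (8) is sharp for the control arm and valid for the treated arm. In the design of Gao et al. (2025), the control arm has an enrolment stage with $\sigma_1=0$, followed by one outcome stage. If the two stages separately allow biases $\beta_S$ and $\beta_R$, then together they allow exactly $(\beta_S^2+\beta_R^2)^{1/2}$ under Model 1. Applying two tilts that separately produce these biases gives $\beta_S+\beta_R$ to first order.

## 6 Numerical illustration

Under (7), the two shortcuts of Section 1.2 also have closed forms. Take $K=3$, $(\sigma_k)=(6,1.4,4.8)$ and $(\sqrt{2\epsilon_k})=(0.03,0.24,0.07)$. The blocks are $\{1\}$ and $\{2,3\}$, with tilt parameters $0.005$ and $0.05$.

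**Table 2.** Largest control-arm bias reported by three analyses.

| Analysis | Formula | Value |
|---|---|---|
| Each measured visit bounded separately | $\sum_k\sigma_k\sqrt{2\epsilon_k}$ | 0.85 |
| Sharp bound | (8) | 1.43 |
| All stages pooled | $(2\sum_k\epsilon_k\sum_k\sigma_k^2)^{1/2}$ | 1.97 |

Both discrepancies can be arbitrarily large. Let $K=2$ and $0<\eta<1$. If $(\sigma_k)=(\eta,1)$ and $(\sqrt{2\epsilon_k})=(1,\eta)$, the sharp bound is $1+\eta^2$ and the separate analysis reports $2\eta$. If the two vectors are exchanged, the sharp bound is $2\eta$ and the pooled analysis reports $1+\eta^2$.

## 7 Discussion

Under stagewise KL limits, an optimization over all unmeasured confounding processes reduces to optimal stopping in the measured history. Exponential tilting then appears as the solution of a worst-case problem, and the parameters at different visits are tied together. The treated-arm results also apply to a fixed time-varying treatment regime, with $R_k$ indicating adherence through stage $k$.

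Three limitations remain. The strengths are untestable and must come from outside the data. The theory does not cover intermittent missingness or an endpoint between visits. Finally, when $N_k\ge\Pi_k$ binds, (6) gives the sharp treated-arm bound and Theorem 4 gives a valid confidence limit, but we have not constructed an efficient estimator of (6).

# Appendix

## A Proofs

### A.1 Proof of Theorem 1

**Necessity.** Let $M_k$ be the density of $\widetilde P$ with respect to $\widetilde Q$ on $\sigma(L_k)$. By (1), $M_0=1$ and $N_k=\mathbb E_{\widetilde Q}(M_k\mid H_k)$. By (2), $\log M_k-\mathcal E_k$ is a $\widetilde P$-supermartingale. Jensen's inequality for $x\log x$ on each event $\{\nu=k\}$, followed by optional stopping, gives
$$\mathbb E_P\log N_\nu\le\mathbb E_{\widetilde P}\log M_\nu\le\mathbb E_P\,\mathcal E_\nu.$$
For $s=1$ and any measurable $A$, (1) gives
$$P(H_k\in A)\ge\Pr(H_k\in A,R_k=1\mid S=1)=\mathbb E_Q\{\Pi_k1(H_k\in A)\}.$$
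Hence $N_k\ge\Pi_k$.

**Sufficiency.** Fix $P\in\mathcal P$. We construct $U_k$ from a noisy preview of the future outcomes, stopped when it has used the strength available at stage $k$.

*Step 1: remove unused strength.* The variables $Z_k=\log N_k-\mathcal E_k$ are $P$-integrable, by (3) and $x\log x\ge-1/e$. Define their Snell envelope by
$$G_K=Z_K,\qquad G_{k-1}=\max\{Z_{k-1},\mathbb E_P(G_k\mid H_{k-1})\}.$$
At the first time $\nu$ with $G_\nu=Z_\nu$, we have $G_0=\mathbb E_P(Z_\nu\mid X)$. Since $G_0\ge Z_0=0$, (3) forces $G_0=0$.

Let $c_k=G_{k-1}-\mathbb E_P(G_k\mid H_{k-1})\ge0$. If $c_k>0$, then $G_{k-1}=Z_{k-1}$. Nonnegativity of KL divergence then gives
$$c_k\le\mathbb E_P(Z_{k-1}-Z_k\mid H_{k-1})\le\mathbb E_P(\epsilon_k\mid H_{k-1}).$$
So, reading $0/0$ as $0$,
$$\epsilon_k'=\epsilon_k\{1-c_k/\mathbb E_P(\epsilon_k\mid H_{k-1})\}\in[0,\epsilon_k].$$
Put $\mathcal E_k'=\sum_{j\le k}\epsilon_j'$ and $m_k=G_k+\mathcal E_k-\mathcal E_k'$. Then $m$ is a $P$-martingale with $m_0=0$, and
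$$\log N_k-m_k\le\mathcal E_k',\quad\text{with equality at }k=0\text{ and }k=K.\tag{9}$$

*Step 2: reveal the outcomes continuously.* Code each $Y_k$ in $[0,1]$ by a Borel injection. Under both $P$ and $Q$, adjoin independent Brownian motions $B_1,\dots,B_K$, independent of $H_K$. Put $\zeta_k(u)=uY_k+B_k(u)$. For $r=k-1+u/(1+u)$ with $u\ge0$, let $\mathcal F_r$ be generated by $H_{k-1}$, $B_1,\dots,B_{k-1}$ and $\zeta_k$ up to time $u$. Let $\mathcal F_K$ contain everything, and take the usual augmentation under $Q$.

For integrable $f(H_k)$, Bayes' formula gives
$$\mathbb E_Q(f\mid\mathcal F_r)=\frac{\int f(H_{k-1},y)\,e^{y\zeta_k(u)-uy^2/2}\,Q_k(dy)}{\int e^{y\zeta_k(u)-uy^2/2}\,Q_k(dy)}.$$
This is continuous in $u$ by dominated convergence. It equals $\mathbb E_Q(f\mid H_{k-1})$ at $u=0$. It tends to $f$ as $u\to\infty$ by martingale convergence, since $\zeta_k(u)/u\to Y_k$. The same argument applies under $P$.

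Thus $N$ extends to a continuous $Q$-martingale on $[0,K]$, and $m$ extends to a continuous $P$-martingale. The process $N_r$ is the density process of $P$, so $P$-almost surely it never vanishes.

*Step 3: stop the preview.* Put $I_r=\log N_r-m_r$ and
$$T_k=\inf\{r\in[k,K]:I_r\ge\mathcal E_k'\}.$$
Set $I_r=\infty$ when $N_r=0$. The stopping times are then also defined under $Q$, because $P$ and $Q$ are equivalent on $\mathcal F_r$ within $\{N_r>0\}$.

Since $\mathcal E_k'$ is nondecreasing, (9) gives $0=T_0\le T_1\le\dots\le T_K=K$. It also gives $I_k\le\mathcal E_k'\le I_K$. By continuity,
$$\log N_{T_k}=m_{T_k}+\mathcal E_k'\qquad P\text{-a.s.}\tag{10}$$
Define $U_k=N_{T_k}/N_{T_{k-1}}$, with $U_k=1$ when the denominator vanishes. Because $T_k\ge k$, the history $L_k$ is $\mathcal F_{T_k}$-measurable.

The density of $P$ on $\mathcal F_{T_k}$ is $N_{T_k}=U_1\cdots U_k$. It is therefore also the density on both $\sigma(L_k)$ and $\sigma(L_{k-1},U_k)$. Hence $Y_k$ given $(L_{k-1},U_k)$ has the same law under the two measures. By (10) and optional sampling, the divergence in (2) is
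$$\mathbb E_P(\log U_k\mid L_{k-1})=\mathbb E_P(\epsilon_k'\mid L_{k-1})\le\mathbb E_P(\epsilon_k\mid L_{k-1}).$$

*Step 4: reproduce the observed data.* Draw $(X,S)$ from its observed law. For an external control, draw $H_K(0)$ from $Q^0(\cdot\mid X)$ and retain the patient at stage $k$ with probability $\pi_k$. For a trial patient, draw $H_K(0)$ from $P^0(\cdot\mid X)$.

Generate a trial patient's treated history independently given $X$. At stage $k$, retain a patient still under observation with probability $\pi_k$. Draw $Y_k(1)$ from $Q_k$ if $R_k=1$. If $R_k=0$, draw it from
$$\frac{N_k-\Pi_k}{N_{k-1}-\Pi_k}\,Q_k.$$
This is a probability kernel where the denominator is positive. By induction, the sub-probability laws of $H_{k-1}$ and $H_k$ on $\{R_k=0\}$ are $(N_{k-1}-\Pi_k)Q$ and $(N_k-\Pi_k)Q$. In particular, a zero denominator has probability zero on that event. Adding the law $\Pi_KQ$ on $\{R_K=1\}$ gives $P^1$.

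The treated histories of external controls can be arbitrary. Finally, adjoin independent Brownian motions and define the confounders as in Step 3. The observed law is reproduced, and by (1) the measures $\widetilde P$ and $\widetilde Q$ are those of Step 3. This proves the theorem.

For Remark 2, conditions (i) and (ii) hold in the control arm by construction. In the treated arm, $N_{T_k}$ is a conditional mean of $N_K$, so the stated condition gives $U_k\ge\pi_k$. We may then draw $L_K$ from $\widetilde P$ and retain with probability $\pi_k/U_k$. The law of $L_k$ on $\{R_k=1\}$ becomes $\Pi_k\widetilde Q$, which yields the observed law, (i) and (ii). ∎

### A.2 Proof of Theorem 2

Primes on $F_k$ and $V_k$ denote derivatives in $\theta$. Put $\bar\theta=1+(2\|g\|_\infty+tK\bar\epsilon)/\underline\epsilon$. The positive constants $c,C$ depend only on $K,t,\|g\|_\infty,\underline\epsilon,\bar\epsilon$, and may change between lines.

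**Lemma 1.** At every history:

(a) $F_k$ and $V_{k-1}$ are convex and continuously differentiable, with $V_{k-1}'=\min(F_k',0)$. On $[t,\bar\theta]$, they and their first derivatives are bounded by $C$ and are $C$-Lipschitz.

(b) $F_k''\ge c$ almost everywhere on $\{\theta\le\bar\theta:F_k'(\theta)\le\underline\epsilon/2\}$.

(c) $F_k$ has a unique minimizer, which is less than $\bar\theta$.

*Proof.* Use backward induction from the constant function $V_K$. Let $Q_{k,\theta}$ be the kernel proportional to $e^{V_k/\theta+\epsilon_k}Q_k$, with expectation $\mathbb E_\theta$. Put $W=V_k-\theta V_k'$. Differentiating (4) gives
$$F_k'=\frac{F_k-\mathbb E_\theta W}{\theta}=\mathbb E_\theta(\epsilon_k+V_k')-\mathrm{KL}(Q_{k,\theta}\|Q_k),\tag{11}$$
and, for almost every $\theta$,
$$F_k''=\theta^{-3}\mathrm{var}_\theta(W)+\mathbb E_\theta V_k''.\tag{12}$$
These formulas and the induction hypothesis prove (a).

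Next, $F_k/\theta=-\log\mathbb E_\theta e^{-V_k/\theta-\epsilon_k}$. Substituting into (11) and using boundedness,
$$F_k'\ge\underline\epsilon-\log\mathbb E_\theta e^{-(W-\mathbb E_\theta W)/\theta-V_k'}\ge\underline\epsilon-C\{\mathrm{sd}_\theta(W)+Q_{k,\theta}(V_k'<0)\}.$$
If $F_k'\le\underline\epsilon/2$, one of the two terms in braces is bounded away from zero. By induction, $V_k''\ge c\,1(V_k'<0)$ almost everywhere. In either case (12) gives (b).

Finally, (4) gives $F_k(\theta)\ge-\|g\|_\infty+\theta\underline\epsilon$ and $F_k(t)\le\|g\|_\infty+tK\bar\epsilon$. So minimizers exist and lie below $\bar\theta$. Part (b) gives uniqueness. ∎

If $\mathrm{KL}(Q_{K,t}\|Q_K)>K\bar\epsilon$ everywhere, backward induction in (11) gives $F_k'(t)<-(k-1)\bar\epsilon$. Then every $\theta_k^*>t$, as claimed after Theorem 2.

*Step 1: feasibility and value of $P^*$.* Let $\ell_k=\log(N_k^*/N_{k-1}^*)$. Put $D_0=0$ and $D_k=-V_k'(\theta_k)\ge0$, so that $D_K=0$. Put $b_k=\max\{F_k'(\theta_k),0\}$.

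For $k\ge2$, either $\theta_k=\theta_{k-1}$ or $\theta_k=\theta_k^*<\theta_{k-1}$. In the second case $F_k'$ is nonnegative at both points. Also $F_1'(\theta_1)\ge0$. Lemma 1 therefore gives
$$F_k'(\theta_k)=b_k-D_{k-1},\qquad(\theta_k-t)b_k=0,$$
and $(\theta_k-\theta_{k+1})D_k=0$ for $1\le k<K$. By (11),
$$\mathbb E_{P^*}(\ell_k-\epsilon_k+D_k-D_{k-1}\mid H_{k-1})=-b_k.\tag{13}$$
So $\log N_k^*-\mathcal E_k+D_k$ is a $P^*$-supermartingale starting at zero. Since $D_k\ge0$, optional stopping gives $P^*\in\mathcal P$.

By (5), on every path,
$$g-v_0=\sum_k\theta_k(\ell_k-\epsilon_k).\tag{14}$$
Take expectations under $P^*$, use (13) and sum by parts. The terms in $D_k$ vanish, leaving
$$\Psi_t=\mathbb E_{P^*}\Big(g+t\sum_kb_k\Big)=\mathbb E_{P^*}\{g+t(\mathcal E_K-\log N_K^*)\}.\tag{15}$$
This is at most $\mathbb E_{P^*}g+tK\bar\epsilon$. It equals $\mathbb E_{P^*}g$ if $\theta_K>t$ almost surely.

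*Step 2: a bound valid under every outcome law.* Define the function $\lambda=v_0+\sum_kd_k$ on all paths. Then $\mathbb E_Q\lambda=\Psi_t$. We claim that for **any** law $Q'$ and any $P'\in\mathcal P(Q')$ with densities $N_k'$,
$$\mathbb E_{P'}\{g+t(\mathcal E_K-\log N_K')\}\le\mathbb E_{Q'}\lambda.\tag{16}$$
Put $\theta_{K+1}=0$ and $\Delta_k=\theta_k-\theta_{k+1}$, a nonnegative function of $H_k$. Summation by parts and (14) give
$$g=v_0+\sum_k\Delta_k(\log N_k^*-\mathcal E_k),\qquad\lambda=v_0+\sum_k\Delta_k(N_k^*-1).$$
The inequality $x\log(y/x)\le y-x$ gives
$$\mathbb E_{P'}\{\Delta_k\log(N_k^*/N_k')\}\le\mathbb E_{Q'}\{\Delta_k(N_k^*-N_k')\}.$$
The laws $P'$ and $Q'$ agree on $X$, so $\sum_k\mathbb E_{Q'}(\Delta_kN_k')=\mathbb E_{P'}\theta_1=\sum_k\mathbb E_{Q'}\Delta_k$. With $Z_k'=\log N_k'-\mathcal E_k$, it follows that
$$\mathbb E_{P'}g\le\mathbb E_{Q'}\lambda+\mathbb E_{P'}\sum_k\Delta_kZ_k'=\mathbb E_{Q'}\lambda+\int_0^{\bar\theta}\mathbb E_{P'}Z'_{\nu(a)}\,da,$$
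where $\nu(a)=\#\{k\le K:\theta_k>a\}$. Each $\nu(a)$ is a stopping time, so the integrand is nonpositive. Also $\nu(a)=K$ for $a<t$. This proves (16).

Taking $Q'=Q$ and using (3) at $\nu=K$ gives $\Psi\le\Psi_t$, which completes (a). Taking for $P'$ the law (5) built from $Q'$, and using (15), gives
$$\Psi_t(g;Q')\le\mathbb E_{Q'}\lambda\quad\text{for every }Q'.\tag{17}$$

*Step 3: the treated arm.* Identify $P$ with $N_K\in L_1(Q)$. Each constraint in (3) reads
$$\sum_k\mathbb E_Q\{1(\nu=k)(N_k\log N_k-N_k\mathcal E_k)\}\le0.$$
The left side is convex in $N_K$, and is lower semicontinuous by Fatou's lemma. Also $\mathbb E_Q(N_K\log N_K)\le K\bar\epsilon$. Thus $\mathcal P$ is convex, closed and uniformly integrable, hence weakly compact.

Sion's (1958) theorem allows sup and inf to be exchanged for a separately affine and continuous function on two convex sets, one of them compact. Apply it to
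$$\mathbb E_Pg+\sum_k\mathbb E_Q\{\mu_k(N_k-\Pi_k)\}.$$
The infimum over $\mu$ is $\mathbb E_Pg$ if all $N_k\ge\Pi_k$, and $-\infty$ otherwise. By (1), the supremum over $P$ is the expression in braces in (6). With Theorem 1 and part (a), this proves (b). Both factors in Theorem 1 are convex and weakly compact, which proves (c). ∎

### A.3 Proof of Theorems 3 and 4

Condition on the training sample. Constants may now also depend on the positivity and weight bounds.

*Step 1: stability.* Let $\delta_k(H_{k-1})$ be the total variation distance between $\widehat Q_k$ and $Q_k$. Compare the laws of $H_k$ obtained by applying these two kernels to the $Q$-law of $H_{k-1}$. The triangle and data-processing inequalities bound their Hellinger distance by $2e_Q$. Hence $\|\delta_k\|_{L_2(Q)}\le2e_Q$.

Put $\rho_K=0$ and $\rho_{k-1}=\delta_k+\mathbb E_Q(\rho_k\mid H_{k-1})$. Backward induction in (4) and (11), using Lemma 1(a), gives on $[t,\bar\theta]$
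$$|\widehat F_k-F_k|+|\widehat F_k'-F_k'|+|\widehat V_{k-1}-V_{k-1}|+|\widehat V_{k-1}'-V_{k-1}'|\le C\rho_{k-1}.$$
If $\widehat\theta_k^*>\theta_k^*$, then $\widehat F_k'(\widehat\theta_k^*)=0$, so $0\le F_k'(\theta_k^*)\le F_k'(\widehat\theta_k^*)\le C\rho_{k-1}$. When this last quantity is at most $\underline\epsilon/2$, Lemma 1(b) bounds $\widehat\theta_k^*-\theta_k^*$ by a multiple of $\rho_{k-1}$. Otherwise Lemma 1(c) does. The case $\widehat\theta_k^*<\theta_k^*$ is symmetric.

The quantities $\theta_k$, $v_k$ and $d_k$ are bounded Lipschitz functions of those just controlled. Therefore
$$\|\widehat v_0-v_0\|_{L_2(Q)}+\sum_k\|\widehat d_k-d_k\|_{L_2(Q)}\le Ce_Q.\tag{18}$$

*Step 2: the remainders.* Define
$$\psi^\dagger=p^{-1}\mathbb E\Big(S\widehat v_0+\sum_k\widehat w_k\widehat d_k\Big),\qquad\phi^\dagger=p^{-1}\Big\{S(\widehat v_0-\psi^\dagger)+\sum_k\widehat w_k\widehat d_k\Big\}.$$
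Then $\widehat\psi-\psi^\dagger=(p/\mathbb P_nS)\,\mathbb P_n\phi^\dagger=\mathbb P_n\phi^\dagger+O_P(n^{-1})$. By (1), $\psi^\dagger-\Psi_t$ is the sum of
$$\mathrm{Rem}_1=\mathbb E_Q\widehat\lambda-\Psi_t,\qquad\mathrm{Rem}_2=p^{-1}\sum_k\mathbb E\{(\widehat w_k-w_k)\widehat d_k\}.$$
The function $\widehat d_k$ has mean zero under $\widehat Q_k$. Its mean under $Q_k$ is thus at most $C\delta_k$ in absolute value. Conditioning, positivity and the Cauchy–Schwarz inequality give $|\mathrm{Rem}_2|\le Ce_Qe_w$.

Inequality (17), applied to $\widehat\lambda$, gives $\mathrm{Rem}_1\ge0$. Applied to $\lambda$, it gives $\mathbb E_{\widehat Q}f\le0$ for $f=\widehat\lambda-\lambda$. Factoring the difference of densities and using (18),
$$\mathrm{Rem}_1\le\mathbb E_Qf-\mathbb E_{\widehat Q}f\le2e_Q\|f\|_{L_2(Q)}+e_Q^2\|f\|_\infty\le Ce_Q^2.$$

*Step 3: conclusions.* Under the conditions of (a), boundedness gives $\widehat\sigma^2/\mathrm{var}(\phi^\dagger)\to1$ in probability. The Berry–Esseen theorem, applied conditionally, shows that $\sqrt n\,\mathbb P_n\phi^\dagger/\widehat\sigma$ is asymptotically standard normal. Part (a) follows from $\mathrm{Rem}_1\ge0$ and $\Psi\le\Psi_t$. Under the conditions of (b), both remainders are $o_P(n^{-1/2})$, and (18) gives $\|\phi^\dagger-\phi\|_{L_2}=o_P(1)$. This proves Theorem 4.

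For Theorem 3, perturb the observed law by the density $1+\eta h$, with $h$ bounded and of mean zero. Apply Step 2 with the perturbed law as the truth and the original nuisance functions as the fits. Then $e_Q$ and $e_w$ are $O(\eta)$, so $\Psi_t$ changes by $\eta\,\mathbb E(\phi h)+O(\eta^2)$. Such scores are dense in the nonparametric tangent space. Hence $\phi$ is the EIF. ∎

### A.4 Proof of Corollary 1

Put $\gamma_k=\gamma_J$ for $k\in J$. The choice of blocks makes $\gamma_k$ nondecreasing, since otherwise two adjacent blocks would merge. It also gives $\sum_{j\le k}\gamma_j^2\sigma_j^2/2\le\mathcal E_k$.

Under the stated tilt, $\log N_k-\sum_{j\le k}\gamma_j^2\sigma_j^2/2$ is a martingale, so (3) holds. The mean of $g$ increases by $\sum_k\gamma_k\sigma_k^2$, which is the right side of (8).

Conversely, let $P\in\mathcal P$. Jensen's inequality and the normal moment generating function give
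$$\sigma_k\mathbb E_P\xi_k\le\gamma_k\sigma_k^2/2+\gamma_k^{-1}\mathbb E_P\log(N_k/N_{k-1}).$$
Sum by parts, using (3) at deterministic times and the fact that $1/\gamma_k$ is nonincreasing. The increase in the mean is at most $\sum_J(\gamma_J\sigma_J^2/2+\epsilon_J/\gamma_J)$, which is again the right side of (8). ∎

## B Extension: Rényi and variance-based strengths

Fix $\omega>1$ and bounded functions $a_k(H_{k-1})\ge1$, and put $A_k=\prod_{j\le k}a_j$. With $M_k$ as in A.1, replace (2) by
$$\mathbb E_{\widetilde Q}(M_k^\omega\mid L_{k-1})\le a_kM_{k-1}^\omega.\tag{19}$$
For $\omega=2$, this bounds the conditional variance of the missing weight $M_k/M_{k-1}$ by $a_k-1$.

**Theorem 5.** Under (19), Theorem 1 holds with (3) replaced by
$$\mathbb E_Q(N_\nu^\omega/A_\nu)\le1\quad\text{for every stopping time }\nu.$$

*Proof.* The process $M_k^\omega/A_k$ is a $\widetilde Q$-supermartingale. Necessity follows from Jensen's inequality and optional stopping, as before.

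For sufficiency, let $G$ be the Snell envelope of $N_k^\omega/A_k$ under $Q$, so that $G_0=1$. Put
$$a_k'=a_k\,\mathbb E_Q(G_k\mid H_{k-1})/G_{k-1},$$
with $a_k'=1$ if $G_{k-1}=0$. Then $a_k'\le a_k$. If the inequality is strict, then $G_{k-1}=N_{k-1}^\omega/A_{k-1}$, and Jensen's inequality gives $a_k'\ge1$. So $A_k'=\prod_{j\le k}a_j'$ is nondecreasing.

The process $m_k=A_kG_k/A_k'$ is a nonnegative $Q$-martingale. It satisfies $N_k^\omega\le A_k'm_k$, with equality at $0$ and $K$. Extend $N$ and $m$ continuously as in Step 2 of A.1, and set
$$T_k=\inf\{r\in[k,K]:N_r^\omega\ge A_k'm_r\}.$$
These times are nondecreasing, and continuity gives $N_{T_k}^\omega=A_k'm_{T_k}$. By optional sampling,
$$\mathbb E_Q(N_{T_k}^\omega\mid\mathcal F_{T_{k-1}})=a_k'N_{T_{k-1}}^\omega.$$
Thus $U_k=N_{T_k}/N_{T_{k-1}}$ satisfies (19). The density argument in Step 3 and the construction in Step 4 of A.1 apply unchanged. ∎
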